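# Subspaces and the Convergence of Random Walks on $Z_2^q$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, the rate at which an arbitrary ergodic random walk on $Z_2^q$ contracts relative entropy. This rate is the inverse of the time that the walk needs to acquire a quarter of the maximal entropy in every quotient space. In particular, if one step has entropy at least $\gamma k$ in every $k$-dimensional quotient, then each step removes an $\Omega(\gamma/\log(2/\gamma))$ fraction of the missing entropy of any distribution. It follows that the quotients determine the mixing time in variation distance up to a factor of $O(\log 2q)$. Both logarithmic losses are necessary.

We obtain these results from two inverse theorems on $Z_2^q$, one for the entropy of a sum of $t$ independent copies of a random variable, and one for the information in $t$ independent noisy copies of a uniform point. Both have the optimal order of dependence on $t$. The proofs use the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao.

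## 1 Introduction

A random walk on $Z_2^q$ is specified by a step distribution $P$. Its position at time $t$ is $S_t=\xi_1+\dots+\xi_t$, where the $\xi_i$ are independent copies of a step $\xi\sim P$. We call $P$ *ergodic* if it is not concentrated on a coset of a proper subspace. In that case the distribution $P_t$ of $S_t$ tends to the uniform one, and the basic question is which features of $P$ decide how fast.

These walks entered property testing in the work of Fischer, Kindler, Ron, Safra and Samorodnitsky [FKRSS04]. If $q$ queries form the rows of a matrix and $P$ picks a random column, then $P_t$ is the distribution of the answers given by a parity of $t$ random variables. Since the tester chooses the matrix, a lower bound has to handle every $P$. The convergence results available to those authors concerned special families of distributions, and they compared $P_t$ with $P_{t+2}$ instead.

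Their proof rests on a dichotomy. Either some linear functional is almost constant on $P$, which they call a degenerate direction, or the walk mixes quickly. As an estimate of the mixing time this loses a factor of $q$, and so does any criterion that sees only the worst single direction. For instance, neither the uniform distribution nor a small-bias set of size $O(q)$ has a degenerate direction, yet their mixing times are $1$ and $\Theta(q)$.

We show that the dichotomy becomes tight once directions are replaced by quotients of every dimension, and degeneracy is measured by entropy.

### 1.1 Entropy and quotients

Let $G$ be a finite vector space over $Z_2$. The *deficiency* of a $G$-valued random variable is
$$D(X)=\dim G-H(X),$$
which is its relative entropy, in bits, with respect to the uniform distribution. For a subspace $V\le G$ we write $X/V$ for the image of $X$ in $G/V$. Thus $D(X/V)=\operatorname{codim}V-H(X/V)$.

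**Definition 1 (contraction rate).** *The* contraction rate $\alpha=\alpha(P)$ *is the largest number such that $D(X+\xi)\le(1-\alpha)D(X)$ for every $X$ independent of $\xi$.*

Thus $1-\alpha$ is the strong data processing constant [AG76] of the channel that adds $\xi$, at the uniform input. If $X$ is uniform on a subspace $V$, then $t$ steps raise its entropy by exactly $H(S_t/V)$. The next two parameters take only these starting distributions into account.

**Definition 2 (quotient rate, quotient time).** *Let*
$$\gamma=\min_{V\ne G}\frac{H(\xi/V)}{\operatorname{codim}V},\qquad
\tau=\min\Big\{t:\ H(S_t/V)\ge\tfrac14\operatorname{codim}V\ \text{ for all }V\le G\Big\}.$$

### 1.2 Preview of results

Throughout, $c$ and $C$ denote positive absolute constants, and $q\geq 1$.

**Theorem 1 (the main result).** *For every ergodic distribution $P$ on $Z_2^q$,*
$$\frac c\tau\le\alpha\le\frac2\tau\qquad\text{and}\qquad \frac{c\,\gamma}{\log(2/\gamma)}\le\alpha\le\gamma .$$

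The second pair of bounds is a Cheeger inequality for entropy, in which subspaces take the place of cuts. No laziness, product structure or bound on the support of $P$ is assumed.

#### 1.2.1 Mixing times

Let $t_{\rm mix}$ be the first time at which $P_t$ is within variation distance $1/4$ of uniform.

**Theorem 2.** *For every ergodic distribution $P$ on $Z_2^q$,*
$$\tau\le t_{\rm mix}\le C\tau\log(2q)\qquad\text{and}\qquad \frac1{4\gamma}\le t_{\rm mix}\le C\,\frac{\log(2/\gamma)}{\gamma}\,\log(2q).$$

For any fixed set of queries with an ergodic column distribution, this locates, up to a factor of $O(\log 2q)$, the value of $t$ from which a random $t$-parity gives nearly uniform answers.

#### 1.2.2 Two inverse theorems

Every subspace gives the bound $H(S_t)\le\dim V+t\,H(\xi/V)$. Up to a factor of $O(\log 2t)$, nothing else can keep the entropy of the walk small.

**Theorem 3.** *For every distribution $P$ on $Z_2^q$ and every integer $t\ge1$ there is a subspace $V$ such that*
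$$\dim V\le4H(S_t)\qquad\text{and}\qquad H(\xi/V)\le C\,\frac{\log(2t)}t\,H(S_t/V).$$

The dual statement holds with no logarithm.

**Theorem 4.** *Let $X_1,\dots,X_t$ be independent copies of a $Z_2^q$-valued variable $X$, and let $U$ be uniform and independent of them. Then*
$$c\,B_t\le I(U;\,U+X_1,\dots,U+X_t)\le B_t,$$
*where $B_t=\min_V\big[\operatorname{codim}V+t\,(D(X)-D(X/V))\big]$.*

#### 1.2.3 Tightness

Three examples show that these bounds have the right order.

- Let $\xi$ have independent bits, each equal to $1$ with probability $p\le1/2$. Then $\gamma$ is the binary entropy of $p$. An $X$ with one slightly biased bit shows that $\alpha\le4p=O(\gamma/\log(2/\gamma))$. For $p=1/(100t)$ we have $H(S_t)\le q/12$, while every $V$ of dimension at most $q/3$ has $H(\xi/V)=\Omega(q\log(2t)/t)$. So Theorem 3 needs its logarithm too.
- Let $\xi$ be uniform with probability $p\ge1/q$, and $0$ otherwise. Then $p\le\alpha\le\gamma\le2p$ and $t_{\rm mix}=O(1/p)$.
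- The lazy walk on the hypercube has $\gamma=\Theta(\log(2q)/q)$ and $t_{\rm mix}=\Theta(q\log 2q)$ [Dia88]. It attains both upper bounds of Theorem 2.

#### 1.2.4 Earlier work

For noise with independent bits, entropy contraction follows from Mrs. Gerber's lemma [WZ73]. For noise that is uniform on a random subspace revealed to the observer, the reduction to subspaces is a discrete Brascamp–Lieb inequality (see [Chr13]). Entropic times are known to govern walks on Abelian groups with *random* generators [HO21]. For recent work on the separate question of cutoff, see [BHS26].

Our main tool is the theorem of Gowers, Green, Manners and Tao [GGMT25]. We also use their sums and fibres, which are the two halves of Arıkan's polar transform [Ari09], and their four-variable endgame. Their theorem readily gives contraction when $X$ is itself a copy of $\xi$ (Lemma 6.2), and entropy growth of this kind is used in [ASSV24]. The difficulty in Theorem 1 is that $X$ is arbitrary, and its deficiency may be on any scale.

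The closest predecessor of Theorem 3 is due to Cohen and Zakharov [CZ25]. For a fixed number of summands, they find a subspace modulo which entropy is almost exactly additive. Theorem 3 gives up this exactness and obtains the optimal dependence on the number of summands. Two ideas below are already present in their work: passing to a sum or fibre with a better doubling ratio, and turning subspaces found in fibres into a single subspace.

Finally, a recent preprint [LEE27] derives approximate duality in $Z_2^q$ from results on rapid mixing. We have not compared those intermediate results with ours, and they may overlap with Theorem 2.

### 1.3 Organization of the paper

Section 2 contains notation and the results that we quote. Section 3 studies the tree of iterated sums and fibres of a random variable. Applying this analysis to entropy gives Theorem 3 in Section 4, and applying it to deficiency gives Theorem 4 in Section 5. Section 6 proves Theorems 1 and 2, and Section 7 lists remarks and open problems.

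## 2 Preliminaries

All random variables take finitely many values, and logarithms are to base $2$. For $V\le G$ put
$$H_V(X)=H(X\mid X/V),\qquad D_V(X)=\dim V-H_V(X).$$
Then $H(X)=H(X/V)+H_V(X)$ and $D(X)=D(X/V)+D_V(X)$. For $K\le V$,
$$0\le H_V(X)-H_K(X)=H(X/K)-H(X/V)\le\dim(V/K).\tag{1}$$
In particular $D(X/V)\le D(X/K)$.

### 2.1 Entropy, some notation and lemmas

**Lemma 2.1.** *Let $X,Y,Y'$ be independent, and let $V,K$ be subspaces.*

*(a) $H((X+Y)/V)\ge H(X/V)$ and $H_V(X+Y)\ge H_V(X)$.*

*(b) $H(X/V)+H(X/K)\ge H(X/(V\cap K))+H(X/(V+K))$.*

*(c) $H(X+Y+Y')-H(X+Y)\le H(X+Y')-H(X)$* [KV83].

*Proof.* For (a), condition on $Y$. Part (b) is submodularity: $X/V$ and $X/K$ each determine $X/(V+K)$, and together they determine $X/(V\cap K)$. Part (c) is the data processing inequality $I(Y';X+Y'+Y)\le I(Y';X+Y')$. ∎

By (c), $H(S_t)$ is concave in $t$, and
$$H(X+S_t)-H(X)\le t\,\big(H(X+\xi)-H(X)\big).\tag{2}$$

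**Sources.** A *source* $\mathcal X=(X\mid Z)$ is a $G$-valued variable $X$ together with side information $Z$. We write $X_z$ for $X$ conditioned on $Z=z$, and extend $H,D,H_V,D_V$ to sources by averaging over $z$. A random variable is a source with no side information.

The sum of $\mathcal X$ and $\mathcal Y=(Y\mid W)$ is $\mathcal X+\mathcal Y=(X+Y\mid Z,W)$, where the two pairs are taken to be independent. We write $j\mathcal X$ for the sum of $j$ independent copies of $\mathcal X$.

**Quotients and restrictions.** The quotient of $\mathcal X$ by $V$ is $\mathcal X/V=(X/V\mid Z)$. Its restriction to $V$ is the $V$-valued source
$$\mathcal X|_V=(\pi X\mid Z,\,X/V),$$
where $\pi$ is a linear projection onto $V$. The choice of $\pi$ only translates the conditional distributions. The restriction has entropy $H_V(\mathcal X)$ and deficiency $D_V(\mathcal X)$. For $K\le V$ we abbreviate $(\mathcal X/K)|_{V/K}$ to $\mathcal X[V/K]$.

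**Definition 3 (flat and thin sources).** *A source is* $\lambda$-flat *if $D(\mathcal X/V)\le\lambda\operatorname{codim}V$ for all $V$. It is* $\lambda$-thin *if $H_V(\mathcal X)\le\lambda\dim V$ for all $V$.*

### 2.2 Additive tools

The entropic Ruzsa distance is $d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. By [GGMT25, Theorem 1.8], for all $X,Y$ there is a subspace $V$ with
$$d[X;U_V]+d[Y;U_V]\le11\,d[X;Y],$$
where $U_V$ is uniform on $V$. Since $2d[X;U_V]=H(X/V)+D_V(X)$, the case $X=Y$ reads as follows.

**Proposition 2.2 (polynomial Freiman–Ruzsa).** *If $X'$ is an independent copy of $X$, then some subspace $V$ satisfies*
$$H(X/V)+D_V(X)\le11\,\big(H(X+X')-H(X)\big).$$

We also need the entropic Balog–Szemerédi–Gowers inequality, which goes back to [Tao10], in the form given in [GGMT25]. Its proof is recalled in Appendix A.

**Proposition 2.3.** *Let $A,B$ be jointly distributed, let $W=A+B$, and let $A_1,A_2$ be conditionally independent copies of $A$ given $W$. Then*
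$$H(A_1+A_2\mid W)-H(A\mid W)\le I(A;B)+I(A;W)+I(B;W).$$

## 3 Sums and fibres

Let $(X_1,Z_1)$ and $(X_2,Z_2)$ be independent copies of a source $\mathcal X$. Its *sum* and its *fibre* are
$$\mathcal X^{\mathsf s}=(X_1+X_2\mid Z_1,Z_2),\qquad \mathcal X^{\mathsf f}=(X_1\mid Z_1,Z_2,X_1+X_2).$$
By the chain rule,
$$H(\mathcal X^{\mathsf s})+H(\mathcal X^{\mathsf f})=2H(\mathcal X),\qquad H(\mathcal X^{\mathsf f})\le H(\mathcal X)\le H(\mathcal X^{\mathsf s}).\tag{3}$$
For a word $w$ over $\{\mathsf s,\mathsf f\}$, the source $\mathcal X^w$ is obtained by applying the letters from left to right. The first lemma shows that the two operations nearly commute only in the presence of subspaces.

**Lemma 3.1 (endgame).** *Let $\Delta=H(\mathcal X^{\mathsf{sf}})-H(\mathcal X^{\mathsf{fs}})$, and write $\mathcal X^{\mathsf{fs}}=(Y\mid Z)$. Then $\Delta\ge0$, and there are subspaces $V(z)$ with*
$$\mathbb E_z\big[H(Y_z/V(z))+D_{V(z)}(Y_z)\big]\le33\Delta .$$

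*Proof.* Take four independent copies of $\mathcal X$, and put
$$A=X_1+X_2,\qquad B=X_2+X_3,\qquad W=X_1+X_3=A+B.$$
Let $R=(X_1+X_2+X_3+X_4,\,Z_1,\dots,Z_4)$. Then $\mathcal X^{\mathsf{sf}}=(A\mid R)$. Pairing copy 1 with copy 3, and copy 2 with copy 4, shows that $\mathcal X^{\mathsf{fs}}=(A\mid R,W)$. Hence $\Delta=I(A;W\mid R)$.

Permuting the first three copies shows that $I(A;B\mid R)$ and $I(B;W\mid R)$ equal $\Delta$ as well. Apply Proposition 2.3 for each value of $R$, then Proposition 2.2 for each value of $(R,W)$, and average. ∎

In both applications, Lemma 3.1 yields an inequality of the form (4) below. The next lemma shows that the losses along a branch of the tree then cost only a constant factor, apart from the error terms. Fix $m=10^4$.

**Lemma 3.2 (tree lemma).** *Let $F\ge0$ be a function on words over $\{a,b\}$ such that $F(wa)+F(wb)=2F(w)$ and $F(wb)\le F(w)$ for all $w$. Let $h\ge0$ be an integer and let $e_0,\dots,e_{h+m-1}\ge0$. Suppose that, for each $i<h+m$,*
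$$66F(wba)\le65F(wab)+e_i\qquad\text{whenever $w$ has at most $i$ letters $a$}.\tag{4}$$
*Then, for an absolute constant $C_0$,*
$$F(\emptyset)\le66\cdot2^{-h}F(a^h)+C_0\sum_{0\le i<h}2^{-i}e_{i+m}.$$

*Proof.* Fix $i<h$, and put $v=a^ib$, $e=e_{i+m}$ and $C_1=m\cdot66^m$. We first show that
$$F(vb)\le F(v)/66+C_1e.\tag{5}$$
Write $\rho(w)=F(wb)/F(w)\le1$ when $F(w)>0$. If (5) fails, then $F(v)>C_1e$ and $\rho(v)>1/66$.

Let $w$ extend $v$ by fewer than $m$ letters, and suppose that $F(w)>me$ and $\rho=\rho(w)\ge1/66$. Both children of $w$ have value at least $F(w)/66$. Dividing (4) by $F(w)$ gives
$$66\rho\,(2-\rho(wb))\le65(2-\rho)\,\rho(wa)+1/m.$$
If $\rho(wa)$ and $\rho(wb)$ were both at most $\rho+1/m$, we would get $\rho(2-\rho)\le132/m<1/66$, which is false. So one child has ratio above $\rho+1/m$. By the choice of $C_1$, we can take $m$ such steps starting from $v$. We then reach a ratio above $1$, and this contradiction proves (5).

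By (5),
$$66F(a^iba)=132F(v)-66F(vb)\ge131F(a^ib)-66C_1e.$$
Together with (4) for $w=a^i$, and with $C_0=66C_1+1$, this gives
$$131F(a^ib)\le65F(a^{i+1}b)+C_0e_{i+m}.$$

Put $d_i=2^{-i}F(a^i)$ and $\ell_i=2^{-i-1}F(a^ib)=d_i-d_{i+1}$. Then
$$\ell_i\le130(\ell_{i+1}-\ell_i)+C_02^{-i}e_{i+m}.$$
Sum over $i<h$ and use $\ell_h\le d_h/2$. We obtain $d_0-d_h\le65d_h+C_0\sum_{i<h}2^{-i}e_{i+m}$, as required. ∎

## 4 The entropy of the walk

Theorem 3 reduces to the case where the walk does not fill any subspace.

**Proposition 4.1.** *If $S_t$ is $\frac14$-thin, then $H(\xi)\le C\log(2t)\,H(S_t)/t$.*

*Proof of Theorem 3:* Let $V$ maximize $H_V(S_t)-\frac14\dim V$. Comparison with $\{0\}$ gives $\dim V\le4H(S_t)$. Comparison with the subspaces that contain $V$ shows that $S_t/V$ is $\frac14$-thin. Apply Proposition 4.1 to the walk on $G/V$. ∎

**Idea of the proof.** The subspaces supplied by Lemma 3.1 depend on the side information. If many of them overlap, the walk fills a fixed subspace, which thinness forbids. If they do not overlap, their dimensions add up, and so they must be small.

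**Definition 4 (linear content).** *Put $g_X(T)=2H_T(X)-\dim T$. For a source $\mathcal X$ and a subspace $V$, let*
$$\operatorname{lin}_{\mathcal X}(V)=\mathbb E_z\max_{T\le V}g_{X_z}(T).$$

Note that $0\le\operatorname{lin}_{\mathcal X}(V)\le H(\mathcal X)$.

**Lemma 4.2.** *If $j\mathcal X$ is $\frac14$-thin, then $\operatorname{lin}_{\mathcal X}(G)\le4H(j\mathcal X)/j$.*

We first deduce the proposition from the lemma.

*Proof of Proposition 4.1:* Put $\beta=H(S_t)/t$. Let $w$ be a word with exactly $i$ letters $\mathsf s$. Then $\xi^w$ is a copy of $S_{2^i}$ with some side information. We claim that
$$\operatorname{lin}_{\xi^w}(G)\le8\cdot2^i\beta.\tag{6}$$
If $2^i>t$, this follows from $H(\xi^w)\le H(S_{2^i})\le2^i\beta$. Otherwise let $j=\lfloor t/2^i\rfloor\ge t/2^{i+1}$. For every $V$,
$$H_V(j\xi^w)\le H_V(S_{j2^i})\le H_V(S_t).$$
So $j\xi^w$ is $\frac14$-thin and has entropy at most $H(S_t)$, and Lemma 4.2 gives (6).

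Since $g_Y(V)=H(Y)-H(Y/V)-D_V(Y)$, Lemma 3.1 gives, for every source $\mathcal X$,
$$\operatorname{lin}_{\mathcal X^{\mathsf{fs}}}(G)\ge H(\mathcal X^{\mathsf{fs}})-33\Delta\ge66H(\mathcal X^{\mathsf{fs}})-65H(\mathcal X^{\mathsf{sf}}).$$
By (3) and (6), Lemma 3.2 therefore applies to $F(w)=H(\xi^w)$, with $a=\mathsf s$, $b=\mathsf f$ and $e_i=16\cdot2^i\beta$. Take $h=\lceil\log t\rceil$. Then $F(a^h)=H(S_{2^h})\le2^h\beta$, and so
$$H(\xi)\le66\beta+16\,C_0\,2^m\,h\beta. \qquad ∎$$

*Proof of Lemma 4.2:* We may assume that $G\ne\{0\}$. Let
$$\theta=\max_{V\ne\{0\}}\operatorname{lin}_{\mathcal X}(V)/\dim V.$$
Fix $V$, and for each $z$ let $T(z)$ maximize $g_{X_z}$ among the subspaces of $V$. For $T=T(z)$ and any subspace $K$, maximality and (1) give
$$0\le g_{X_z}(T)-g_{X_z}(T\cap K)\le\dim(T+K)-\dim K.\tag{7}$$

Draw $z_1,\dots,z_j$ independently, and put $K_i=T(z_1)+\dots+T(z_i)$, with $K_0=\{0\}$. We estimate the growth of $K_i$ as in the correlation gap argument of [CCPV07]. For fixed $z_1,\dots,z_{i-1}$, average the second inequality of (7), with $K=K_{i-1}$, over $z_i$. This gives
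$$\mathbb E_{z_i}[\dim K_i]-\dim K_{i-1}\ge\operatorname{lin}_{\mathcal X}(V)-\operatorname{lin}_{\mathcal X}(K_{i-1})\ge\operatorname{lin}_{\mathcal X}(V)-\theta\dim K_{i-1}.$$
Since $K_{i-1}\le K_j$, taking expectations and summing over $i$ yields
$$\mathbb E\dim K_j\ge\frac{j\operatorname{lin}_{\mathcal X}(V)}{1+j\theta}.$$

Now fix $z_1,\dots,z_j$, and let $R_i$ be the sum of independent variables $X_{z_1},\dots,X_{z_i}$. We claim that $H_{K_i}(R_i)\ge\frac12\dim K_i$. Write $X=X_{z_i}$, $T=T(z_i)$ and $K=K_{i-1}$. We use Lemma 2.1(a) in $G/K$, then Lemma 2.1(b), and then the first inequality of (7):
$$\begin{aligned}H_{K_i}(R_i)-H_K(R_i)&\ge H(X/K)-H(X/(K+T))\\&\ge H_T(X)-H_{T\cap K}(X)\\&\ge\tfrac12\dim(K_i/K).\end{aligned}$$
As $H_K(R_i)\ge H_K(R_{i-1})$, the claim follows by induction.

Since $K_j\le V$, we conclude that
$$H_V(j\mathcal X)\ge\frac{j\operatorname{lin}_{\mathcal X}(V)}{2(1+j\theta)}\qquad\text{for every }V.$$
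For a $V$ that attains $\theta$, thinness now forces $j\theta\le1$. The case $V=G$ then gives the lemma. ∎

## 5 Repeated observations

Let $U$ be uniform on $G$. An *observation* of $U$ through $\mathcal X$ is a pair $O_i=(U+X_i,Z_i)$, where $(X_i,Z_i)$ is a fresh copy of $\mathcal X$. Put
$$J_t(\mathcal X;V)=I(U/V;\,O_1,\dots,O_t),\qquad J_t(\mathcal X)=J_t(\mathcal X;\{0\}).$$
These quantities are non-decreasing in $t$.

**Lemma 5.1.** *Let $\mathcal X,\mathcal Y$ be sources on $G$.*

*(a) $J_1(\mathcal X;V)=D(\mathcal X/V)$. Also $J_t(\mathcal X)$ is concave in $t\geq 0$, so $J_t(\mathcal X)\le tD(\mathcal X)$.*

*(b) If $w$ has at most $i$ letters $\mathsf f$, then $D(\mathcal X^w/V)\le J_{2^i}(\mathcal X;V)$. Equality holds for $w=\mathsf f^i$.*

*(c) For $V\le K$ we have $J_t(\mathcal X;V)=J_t(\mathcal X;K)+J_t(\mathcal X|_K;V)$. Hence $J_t(\mathcal X)\ge J_t(\mathcal X/K)+J_t(\mathcal X|_K)$.*

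*(d) $J_t(\mathcal X)\le t\,\big(H(\mathcal X+\mathcal Y)-H(\mathcal X)\big)+D(\mathcal Y)$.*

*Proof.* (a) The identity holds because $U+X_1$ is independent of $(X_1,Z_1)$. The increment $J_{t+1}-J_t=H(O_{t+1}\mid O_1,\dots,O_t)-H(O_1\mid U)$ is non-increasing in $t$.

(b) An observation through $\mathcal X^{\mathsf s}$ can be simulated from one observation through $\mathcal X$. An observation through $\mathcal X^{\mathsf f}$ is equivalent to two observations through $\mathcal X$. Use (a) and induction on the length of $w$.

(c) The chain rule gives $J_t(\mathcal X;V)-J_t(\mathcal X;K)=I(U/V;O_1,\dots,O_t\mid U/K)$. Let $\pi$ be a projection onto $K$. Given $U/K$, the variable $U/V$ is equivalent to $\pi U/V$, and $O_i$ is equivalent to $(\pi U+\pi X_i,\,Z_i,\,X_i/K)$. These are observations of $\pi U$ through $\mathcal X|_K$, and together with $\pi U$ they are independent of $U/K$. This proves the identity. The inequality follows because $J_t(\mathcal X;K)\ge J_t(\mathcal X/K)$, by data processing.

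(d) Let $\mathcal Y=(Y\mid W)$ and $R=(Z_1,\dots,Z_t,\,X_1+X_2,\dots,X_1+X_t)$. Then $J_t(\mathcal X)=\dim G-H(X_1\mid R)$. Moreover,
$$\begin{aligned}H(\mathcal Y)-H(X_1\mid R)&\le H(X_1+Y\mid R,W)-H(X_1\mid R)\\&=I\big(Y;\,(Y+X_i,Z_i)_{i\le t}\mid W\big).\end{aligned}$$
The $t$ pairs are independent given $(Y,W)$. So the last term is at most $t\,I(Y;Y+X_1,Z_1\mid W)$, which equals $t\,(H(\mathcal X+\mathcal Y)-H(\mathcal X))$. ∎

### 5.1 Sources of constant slope

We first treat sources whose deficiency is spread evenly over the space.

**Proposition 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge1$ be an integer and let $n=\dim G$. If $\mathcal X$ is $2^{1-k}$-flat and $D(\mathcal X)\ge2^{-k}n$, then $J_{2^k}(\mathcal X)\ge c_0n$.*

**Idea of the proof.** If a sum of two independent variables nearly satisfies a linear constraint, then so does each summand. Under flatness, two independent samples of the side information share few constraints. The error terms in Lemma 3.2 therefore form a geometric series, and no logarithm is lost.

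**Lemma 5.3.** *If $\mathcal X^{\mathsf f}$ is $\lambda$-flat, then $66D(\mathcal X^{\mathsf{sf}})\le65D(\mathcal X^{\mathsf{fs}})+2\lambda D(\mathcal X^{\mathsf f})$.*

*Proof.* The side information of $\mathcal X^{\mathsf{fs}}$ is a pair $z=(z',z'')$ of independent values of the side information of $\mathcal X^{\mathsf f}$. Correspondingly, $Y=Y_z$ is a sum $X'+X''$ of independent variables. Let $V=V(z)$ be as in Lemma 3.1.

Let $M$ maximize
$$2D(X''/M)-\operatorname{codim}M=\operatorname{codim}M-2H(X''/M).$$
It depends only on $z''$. Comparison with $G$ gives $\operatorname{codim}M\le2D(X'')$. Comparison with $M\cap V$ gives
$$\dim((M+V)/V)=\dim(M/(M\cap V))\le2\big(H(X''/(M\cap V))-H(X''/M)\big)\le2H(X''/V).$$
Using Lemma 2.1(a), we deduce that
$$\begin{aligned}D(X'/M)\ge D(X'/(M+V))&\ge\operatorname{codim}V-2H(X''/V)-H(X'/V)\\&\ge\operatorname{codim}V-3H(Y/V)\\&=D(Y)-D_V(Y)-2H(Y/V).\end{aligned}$$

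For fixed $z''$, the left side averages over $z'$ to $D(\mathcal X^{\mathsf f}/M)\le\lambda\operatorname{codim}M$. So its full average is at most $2\lambda D(\mathcal X^{\mathsf f})$. By Lemma 3.1, the right side averages to at least $D(\mathcal X^{\mathsf{fs}})-66\Delta$, where $\Delta=D(\mathcal X^{\mathsf{fs}})-D(\mathcal X^{\mathsf{sf}})$. Rearranging gives the lemma. ∎

*Proof of Proposition 5.2:* Fix an integer $r$ so large that $\Lambda=4\cdot2^{(m-r)/2}$ satisfies $\Lambda\le1/8$ and $C_02^{m+2}\Lambda\le1/2$. Put $c_0=2^{-r}/264$. If $k<r$, then already $D(\mathcal X)\ge c_0n$. Otherwise let $h=k-r$ and $\lambda_i=2^{(i-k)/2}$, so that $\sum_{i=0}^{h+m}\lambda_i\le\Lambda$.

Let $K$ maximize
$$\sum_{i=0}^{h+m}\frac{J_{2^i}(\mathcal X;K)}{\lambda_i}-\operatorname{codim}K,$$
and put $\mathcal W=\mathcal X|_K$. We have $J_{2^i}(\mathcal X)\le2^i\cdot2^{1-k}n=2\lambda_i^2n$. Comparison with $G$ therefore gives $\operatorname{codim}K\le2\Lambda n\le n/4$. By flatness,
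$$D(\mathcal W)=D(\mathcal X)-D(\mathcal X/K)\ge2^{-k-1}n.$$

Comparison with any $V\le K$, together with Lemma 5.1(c), gives
$$J_{2^i}(\mathcal W;V)\le\lambda_i\dim(K/V)\qquad(i\le h+m).$$
Let $w$ have at most $i$ letters $\mathsf f$, where $i<h+m$. By Lemma 5.1(a) and (b), the source $\mathcal W^{w\mathsf f}$ is $\lambda_{i+1}$-flat and has deficiency at most $2^{i+1}D(\mathcal W)$.

By (3) and Lemma 5.3, we may now apply Lemma 3.2 to $F(w)=D(\mathcal W^w)$, with $a=\mathsf f$, $b=\mathsf s$ and $e_i=2^{i+2}\lambda_{i+1}D(\mathcal W)$. It gives
$$D(\mathcal W)\le66\cdot2^{-h}J_{2^h}(\mathcal W)+C_02^{m+2}\Lambda\,D(\mathcal W).$$
Hence $J_{2^k}(\mathcal X)\ge J_{2^h}(\mathcal W)\ge2^hD(\mathcal W)/132\ge c_0n$. ∎

### 5.2 Layers

An arbitrary variable splits into layers of constant slope, by a dyadic form of the Harder–Narasimhan filtration.

**Lemma 5.4 (layers).** *For every $X$ there are subspaces $G=V_0\ge V_1\ge\cdots$ such that, with $n_k=\dim(V_{k-1}/V_k)$,*
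$$D_{V_b}(X)\le\sum_{k>b}2^{1-k}n_k\qquad(b\ge0),\tag{8}$$
$$J_t(X[V_a/V_b])\ge c_0\sum_{a<k\le b}n_k\min\{1,\,t2^{-k}\}\qquad(0\le a<b,\ t\ge1).\tag{9}$$

*Proof.* Let $V_k$ maximize $D(X/V)-2^{-k}\operatorname{codim}V$ among the subspaces $V\le V_{k-1}$. Then
$$D(X/V)-D(X/V_k)\le2^{-k}\dim(V_k/V)\qquad\text{for }V\le V_k,\tag{10}$$
and this also holds trivially for $k=0$.

Consider the layer $\mathcal L_k=X[V_{k-1}/V_k]$. By (10) for $k-1$, it is $2^{1-k}$-flat. By the choice of $V_k$,
$$D(\mathcal L_k)=D(X/V_k)-D(X/V_{k-1})\ge2^{-k}n_k.$$
Taking $V=\{0\}$ in (10) shows that $D(X/V_k)$ tends to $D(X)$. So $D_{V_b}(X)=\sum_{k>b}D(\mathcal L_k)$, and (8) follows from flatness.

Proposition 5.2, together with monotonicity and concavity in $t$, gives $J_t(\mathcal L_k)\ge c_0n_k\min\{1,t2^{-k}\}$. Repeated use of Lemma 5.1(c) gives (9). ∎

*Proof of Theorem 4:* By Lemma 5.1(a) and (c), $J_t(X)\le\operatorname{codim}V+tD_V(X)$ for every $V$. This is the upper bound.

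For the lower bound let $b=\lfloor\log t\rfloor$. The chain in Lemma 5.4 is constant from some index $b'>b$ on. By (8) and (9),
$$\operatorname{codim}V_b+tD_{V_b}(X)\le2\sum_kn_k\min\{1,t2^{-k}\}\le\frac2{c_0}J_t(X/V_{b'})\le\frac2{c_0}J_t(X). \qquad ∎$$

## 6 Contraction and mixing

We begin with noise that is close to uniform in every quotient. Put $\eta=c_0/4$.

**Proposition 6.1.** *If $Y$ is $\eta$-flat, then $H(X+Y)-H(X)\ge\frac\eta4D(X)$ for every $X$ independent of $Y$.*

**Idea of the proof.** We group the layers of $X$ into windows, each of which more than doubles the codimension. Repeated observation amplifies the deficiency of $X$ in a window to a constant fraction of its dimension. At that scale, a flat $Y$ must add entropy simply because it has more of it.

*Proof.* Put $\kappa(V)=H((X+Y)/V)-H(X/V)$. For $K\le V$,
$$\begin{aligned}\kappa(K)-\kappa(V)&=H\big((X+Y)/K\mid(X+Y)/V\big)-H(X/K\mid X/V)\\&\ge H\big(X[V/K]+Y[V/K]\big)-H\big(X[V/K]\big)\ \ge\ 0,\end{aligned}\tag{11}$$
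where the first inequality comes from conditioning on both $X/V$ and $Y/V$.

Take the subspaces of Lemma 5.4 for $X$, and write $N_k=\operatorname{codim}V_k$. Suppose that $a<b$ and $N_b>2N_a$. By (9) and the flatness of $Y$,
$$J_{2^b}(X[V_a/V_b])\ge c_0(N_b-N_a)\ge2\eta N_b,\qquad D(Y[V_a/V_b])\le D(Y/V_b)\le\eta N_b.$$
Lemma 5.1(d) and (11) now give
$$\kappa(V_b)-\kappa(V_a)\ge\eta\,2^{-b}N_b.\tag{12}$$

Set $b_0=0$, and let $b_{j+1}$ be the least $k$ with $N_k>2N_{b_j}$. The sequence ends at some $b_s$, and we put $b_{s+1}=\infty$. The layers with $k<b_1$ have dimension zero. For $j\ge1$, the layers with $b_j\le k<b_{j+1}$ have total dimension at most $2N_{b_j}$. By (8), (12) and (11), in this order,
$$D(X)\le4\sum_{j=1}^s2^{-b_j}N_{b_j}\le\frac4\eta\,\kappa(V_{b_s})\le\frac4\eta\,\kappa(\{0\}). \qquad ∎$$

A bounded number of doublings turns $S_\tau$ into flat noise.

**Lemma 6.2.** *Suppose that $H(Y/V)\ge\frac14\operatorname{codim}V$ for all $V$, and let $Y'$ be an independent copy of $Y$. Then $D(Y+Y')\le\frac{43}{44}D(Y)$.*

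*Proof.* For the subspace $V$ of Proposition 2.2,
$$D(Y)\le\operatorname{codim}V+D_V(Y)\le4\big(H(Y/V)+D_V(Y)\big)\le44\big(D(Y)-D(Y+Y')\big). \qquad ∎$$

### 6.1 Proof of Theorem 1

**Comparing $\tau$ and $\gamma$.** Since $P$ is ergodic, $\gamma>0$. We claim that
$$\frac1{4\gamma}\le\tau\le C\,\frac{\log(2/\gamma)}\gamma.\tag{13}$$
The lower bound follows from $H(S_t/V)\le tH(\xi/V)$.

For the upper bound, take the least $t$ for which the factor $C\log(2t)/t$ in Theorem 3 is smaller than $\gamma$. Then $t=O(\log(2/\gamma)/\gamma)$. Apply Theorem 3 to the walk on any non-zero quotient $G'$ of $G$. If the resulting $V\le G'$ were proper, then a step would have entropy less than $\gamma\dim(G'/V)$ in $G'/V$, contrary to Definition 2. So $V=G'$, and the image of $S_t$ in $G'$ has entropy at least $\frac14\dim G'$. Thus $\tau\le t$.

**The upper bounds on $\alpha$.** Let $X$ be uniform on $V$. Definition 1 gives
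$$D(S_t/V)=D(X+S_t)\le(1-\alpha)^t\operatorname{codim}V.$$
The case $t=1$ shows that $\alpha\le\gamma$. If $\alpha>0$, the case $t=\lceil1/\alpha\rceil$ shows that $\tau\le2/\alpha$.

**The lower bounds on $\alpha$.** For $t\ge\tau$, every quotient of $S_t$ satisfies the hypothesis of Lemma 6.2. Hence $S_{2^k\tau}$ is $(43/44)^k$-flat, and so it is $\eta$-flat for an absolute constant $k$. By Proposition 6.1 and (2),
$$\tfrac\eta4D(X)\le H(X+S_{2^k\tau})-H(X)\le2^k\tau\,\big(H(X+\xi)-H(X)\big).$$
Thus $\alpha\ge c/\tau$. The remaining bound follows from (13). ∎

### 6.2 Proof of Theorem 2

We have $D(S_t)\le qe^{-\alpha t}$. By Pinsker's inequality, the squared variation distance of $P_t$ from uniform is at most $qe^{-\alpha t}/2$. Therefore
$$t_{\rm mix}\le\lceil\ln(8q)/\alpha\rceil\le C\tau\log(2q).$$

Now let $t=t_{\rm mix}$, and let $V$ have codimension $k\ge1$. Then $S_t/V$ can be coupled with a uniform variable so that they differ with probability at most $1/4$. For $k=1$ this gives $H(S_t/V)>1/4$ directly. For $k\ge2$, Fano's inequality gives $H(S_t/V)\ge3k/4-1\ge k/4$. So $\tau\le t_{\rm mix}$. The bounds in terms of $\gamma$ follow from (13). ∎

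## 7 Open problems and remarks

**Continuous time.** Let an ergodic walk take its steps at the times of a Poisson process of rate one, and define $\tau$ over real times. Let $\rho$ be the largest number such that $D(X+S_t)\le e^{-\rho t}D(X)$ for all $X$ and $t$. This is the modified logarithmic Sobolev constant [BT06].

Taking $X$ uniform on a subspace gives $\rho\le1/\tau$. Conversely, Theorem 1 shows that the law of $S_{\tau/k}$ has contraction rate at least $c/k$, and letting $k\to\infty$ gives $\rho\ge c/\tau$. So $\rho=\Theta(1/\tau)$ for every connected weighted Cayley graph of $Z_2^q$.

**Other groups.** Our theorems are proved for $Z_2^q$ only, because Lemma 3.1 uses the identity $(X_1+X_2)+(X_2+X_3)=X_1+X_3$. The Freiman–Ruzsa theorem is available for all Abelian groups of bounded exponent [GGMT24], and we conjecture that Theorems 1–4 extend to them, with constants depending on the exponent.

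**Hypercontractivity.** Suppose that $P$ gives mass at most $2^{-\delta k}$ to every affine subspace of codimension $k$. Must convolution with $P$ be a contraction from $L^p$ to $L^2$, for some $p<2$ that depends only on $\delta$? Theorem 1 gives the entropy contraction that such an inequality would imply.

**The constants.** Lemma 3.2 makes our constants enormous. It would be interesting to know whether, for small $\gamma$, independent bits asymptotically minimize $\alpha$ among all step distributions with quotient rate $\gamma$.

## A Proof of Proposition 2.3

We follow [GGMT25]. Put $B_i=A_i+W$ and $R=A_1+B_2=A_2+B_1$. By submodularity,
$$H(R)+H(R,A_1,B_1)\le H(R,A_1)+H(R,B_1).$$
The triple on the left is equivalent to $(A_1,B_1,A_2,B_2)$, whose entropy is $2H(A,B)-H(W)$. The pairs on the right are equivalent to $(A_1,B_2)$ and $(A_2,B_1)$, so each has entropy at most $H(A)+H(B)$.

Since $A_1+A_2=R+W$ and $H(A\mid W)=H(A,B)-H(W)$, we obtain
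$$H(A_1+A_2\mid W)-H(A\mid W)\le2H(A)+2H(B)+2H(W)-3H(A,B).$$
Any two of $A,B,W$ determine the third, so the right side is the sum of the three mutual informations. ∎
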